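# Anchor PCA Without an Agreement Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anchor PCA (Seiter et al., 2026) computes one rank-$k$ embedding for $E$ domains in $\mathbb R^p$. Its recovery theorem says that, with known covariances and in the limit of infinite penalty, the embedding contains the intersection $\mathcal S_\star$ of the domain-wise principal subspaces. Known rates for estimating such an intersection diverge as an agreement gap tends to zero. We show that containing $\mathcal S_\star$ requires no such gap. For known covariances, we find the exact worst-case penalty threshold and the exact leading constant of the error. For $n$ Gaussian observations per domain, with covariance norms at most $\Lambda$ and local eigengaps at least $g\le\Lambda/2$, we prove that the minimax containment error is of order

$$\frac{\Lambda}{g}\sqrt{\frac{p+k\min\{k,E\}}{nE}},$$

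provided $n$ exceeds $(\Lambda/g)^2p$ by a factor polylogarithmic in $E$. Anchor PCA attains this rate for large $n$ and large penalty. A new spectral method attains it throughout this range and also tolerates eigenvalue ties within domains.

## 1 Introduction

When principal component analysis is applied to several related domains, each domain has its own principal subspace. A common embedding should retain the directions that belong to all of them. PCA on the pooled covariance can discard these directions.

Seiter, Fries, von Kügelgen and Peters [1] address this with Anchor PCA, which penalizes disagreement with the local top-$k$ subspaces at a strength $\lambda$. Their recovery theorem [1, Thm. 3.1] concerns the intersection $\mathcal S_\star$ of these subspaces. It states that the solution at $\lambda=\infty$ contains $\mathcal S_\star$, and that the span of the first $\dim\mathcal S_\star$ directions converges to $\mathcal S_\star$ as $\lambda\to\infty$. Both statements assume known covariances.

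The rate implicit in their proof depends on the *agreement gap*, which separates invariant directions from nearly invariant ones. The same quantity, called misalignment, governs the finite-sample theory of shared subspaces [2, 3, 5], including the recent two-view minimax rate of Song, Yang and Ma [4]. These bounds become vacuous as the gap closes, and necessarily so, because $\mathcal S_\star$ can then no longer be estimated. Anchor PCA, however, returns $k$ directions, and these only need to *contain* $\mathcal S_\star$.

We strengthen the recovery theorem in three ways, each uniform over all arrangements of the local subspaces. First, we bound the error at a finite penalty, with a sharp threshold and a sharp leading constant (Theorem 3.1). Second, we prove a finite-sample bound for Anchor PCA that improves with the number of domains (Theorem 4.1). Third, we determine the minimax rate of the containment problem (Theorems 4.2 and 5.1). The rate includes a term $k\min\{k,E\}$, which is the entire cost of having no agreement gap.

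Section 2 defines the loss, Sections 3 and 4 state the recovery guarantees, and Section 5 gives the optimal method. Appendix A discusses related work and Appendix B contains the proofs.

### 1.1 Setting and notation

Fix $1\le k<p$. Domain $e\in\{1,\dots,E\}$ has a centered random vector $x_e\in\mathbb R^p$ with covariance $\Sigma_e$. Let $P_e$ be a top-$k$ eigenprojector of $\Sigma_e$, and put $Q_e=I-P_e$. A bar denotes an average over domains. The maximal invariant subspace is

$$\mathcal S_\star=\bigcap_e\operatorname{Im}P_e=\ker\bar Q.$$

It has projector $\Pi_\star$ and dimension $m$. We assume $m\ge1$, since otherwise there is nothing to recover.

Put $\rho=2E\lambda$. Anchor PCA is PCA on $M_\lambda=\bar\Sigma+\rho\bar P$. We write $\Pi_d^\lambda$ for any top-$d$ eigenprojector of $M_\lambda$, so the embedding itself is $\Pi_k^\lambda$.

Eigenvalues are ordered as $\mu_1(A)\ge\dots\ge\mu_p(A)$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Pi_{\mathcal U}$ is the projector onto a subspace $\mathcal U$. The letters $C,c$ denote positive absolute constants.

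### 1.2 Motivating example

Take $p=3$, $k=2$, $E=2$ and $x_e\sim N(0,I+P_e)$. Let the two principal planes meet at an angle $\varphi\in(0,\pi/2]$ along the line $\mathcal S_\star$. The eigenvalues of $\bar Q$ are

$$0,\qquad\sin^2(\varphi/2),\qquad\cos^2(\varphi/2).$$

The second eigenvalue is the agreement gap, and it vanishes as $\varphi\to0$. Any line in the first plane can be made the intersection by an arbitrarily small tilt of the second plane. Hence no estimator of $\mathcal S_\star$ is uniformly consistent.

The third eigenvalue is always at least $1/2$. It belongs to the one direction that a rank-two embedding should discard, and it stays separated from $\mathcal S_\star$ however small $\varphi$ is.

## 2 Leakage and agreement gaps

**Definition 2.1 (Leakage).** The leakage of an orthogonal projector $\Pi$ is

$$\ell(\Pi)=\|(I-\Pi)\Pi_\star\|.$$

The leakage is zero exactly when $\mathcal S_\star\subseteq\operatorname{Im}\Pi$. If $\Pi$ has rank $m$, then $\ell(\Pi)=\|\Pi-\Pi_\star\|$. This loss therefore measures both conclusions of [1, Thm. 3.1]. Its square is the largest increase in reconstruction error caused by adding one unit of variance inside $\mathcal S_\star$.

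For $m\le d<p$, define

$$\gamma_d=1-\mu_{d+1}(\bar P)>0,\qquad\kappa=\min\{E,k-m+1\},\qquad\kappa_0=\min\{E,k\}.$$

The agreement gap is $\gamma_m$. As in the example, $\gamma_k$ is bounded below without any assumption.

**Lemma 2.2.** For $k\le d<p$,

$$\gamma_d\ge\max\Big\{\frac1E,\ \frac{d-k+1}{d-m+1}\Big\}.$$

In particular, $\gamma_k\ge1/\kappa\ge1/\kappa_0$.

*Proof.* Since $\bar Q\succeq Q_1/E$, at least $p-k$ eigenvalues of $\bar Q$ are at least $1/E$. The second bound follows from $k=\operatorname{Tr}\bar P\ge m+(d+1-m)\mu_{d+1}(\bar P)$. ∎

The lemma does not separate $\mu_k(\bar P)$ from $\mu_{k+1}(\bar P)$. The embedding itself may be non-unique or unstable, and our results allow this.

## 3 Recovery guarantees at a finite penalty

Let $L>0$, $g\ge0$ and $\Lambda>0$ be any numbers such that, for every $e$,

$$\mu_1(\Sigma_e)-\mu_k(\Sigma_e)\le L,\qquad\mu_k(\Sigma_e)-\mu_{k+1}(\Sigma_e)\ge g,\qquad\|\Sigma_e\|\le\Lambda.\tag{1}$$

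Such numbers always exist, since $g=0$ is allowed.

**Theorem 3.1 (Sharp finite-penalty recovery).**

(i) Let $m\le d<p$, $0<\gamma\le\gamma_d$ and $0\le\lambda<\infty$. If $a:=\gamma(\rho+g+L)-L>0$, then $\ell=\ell(\Pi_d^\lambda)$ satisfies

$$\frac{\ell^2}{1-\ell^2}\le\frac{L^2}{4a(a+L)}\Big(1-\frac a{\rho+\Lambda}\Big).\tag{2}$$

(ii) If $\rho+g>(\kappa-1)L$, then

$$\ell(\Pi_k^\lambda)\le\frac{\kappa L}{2(\rho+g)-(\kappa-2)L}<1.$$

Moreover,

$$\limsup_{\lambda\to\infty}\ \rho\,\ell(\Pi_k^\lambda)\le\frac L2\sqrt{\kappa(\kappa-1)}.\tag{3}$$

(iii) The threshold and the constant in (ii) are sharp. Fix $L,g>0$ and a divisor $\kappa$ of $E$ with $2\le\kappa\le k$. There are covariances satisfying (1), with $\Lambda=L+g$ and $m=k+1-\kappa$, for which some solution has $\ell(\Pi_k^\lambda)=1$ whenever $\rho+g\le(\kappa-1)L$. There are also such covariances for which (3) is an equality.

Taking $d=m$ and $\lambda\to\infty$ in (i) gives the convergence statement of [1, Thm. 3.1]. The proof in [1] yields the bound $\|\bar\Sigma\|/(\rho\gamma_m-\|\bar\Sigma\|)$, which needs an arbitrarily large penalty when $\gamma_m$ is small. Part (ii) has no dependence on $\gamma_m$.

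The quantity $\gamma_k$ already appears in the finite-penalty result of [1, Appx. B.2.2], which assumes that $\bar\Sigma$ preserves $\mathcal S_\star$. Theorem 3.1 makes no such assumption. Part (iii) shows that, without it, an error of order $1/\lambda$ cannot be avoided.

## 4 Optimal recovery from finite samples

We now observe $n$ i.i.d. copies of each $x_e$, independently across domains. Let $\hat\Sigma_e=n^{-1}\sum_ix_{e,i}x_{e,i}^\top$, with top-$k$ projector $\hat P_e$ and $\hat Q_e=I-\hat P_e$. Their averages over domains are $\hat\Sigma$, $\hat P$ and $\hat Q$. For $0<\lambda\le\infty$, let $\hat\Pi_d^\lambda$ be a top-$d$ eigenprojector of $\hat P+\hat\Sigma/\rho$.

For $g>0$, put

$$\sigma=\frac{\Lambda}{g\sqrt n},\qquad r=\sigma\sqrt{\frac{p+k\kappa_0}{E}}.$$

**Theorem 4.1 (Finite-sample recovery by Anchor PCA).** Suppose that, for every $e$, we have $\mu_k(\Sigma_e)-\mu_{k+1}(\Sigma_e)\ge g>0$ and

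$$\mathbb E\exp(v^\top x_e)\le\exp(\Lambda\|v\|^2/2)\quad\text{for all }v\in\mathbb R^p.\tag{4}$$

Then, for all $n$, $E$, $0<\lambda\le\infty$ and $m\le d<p$,

$$\mathbb E\,\ell(\hat\Pi_d^\lambda)\le C\sigma\sqrt{\frac{p+k/\gamma_d}{E}}+\frac C{\gamma_d}\Big(p\sigma^2+\frac\Lambda\rho\Big).\tag{5}$$

In particular, whatever the agreement gap,

$$\mathbb E\,\ell(\hat\Pi_k^\lambda)\le Cr+C\kappa\Big(p\sigma^2+\frac\Lambda\rho\Big).\tag{6}$$

With $\rho=\infty$, bound (6) also holds for the block-stabilized estimator of [1, Alg. 1] with any tolerance at most $1/(4\kappa)$.

For Gaussian data, (4) just says $\|\Sigma_e\|\le\Lambda$. PCA on a single domain has leakage $O(\sigma\sqrt p)$. Dividing the first-order fluctuation of $\hat P$ by the gap in Lemma 2.2 would give $\kappa\sigma\sqrt{p/E}$, which can be worse than that. In the first term of (5), the inverse gap multiplies only $k$.

If $2k<p$, keeping $2k$ directions gives $\gamma_{2k}\ge1/2$ and removes the term $k\kappa_0$. At rank $k$, no method can remove it. To state this, let $\mathcal G(\Lambda,g)$ be the class of centered Gaussian models with $\|\Sigma_e\|\le\Lambda$ and $\mu_k(\Sigma_e)-\mu_{k+1}(\Sigma_e)\ge g$ for all $e$. The dimension $m$ is unrestricted.

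**Theorem 4.2 (Minimax lower bound).** For $0<g\le\Lambda/2$ and all $n$, $E$ and $1\le k<p$,

$$\inf_{\hat\Pi}\ \sup_{\mathcal G(\Lambda,g)}\mathbb E\,\ell(\hat\Pi)\ge c\min\{1,r\},$$

where the infimum is over all estimators taking values in the rank-$k$ orthogonal projectors.

Thus Anchor PCA is minimax optimal whenever $\kappa_0(p\sigma^2+\Lambda/\rho)\le r$. This holds, for example, if $\lambda=\infty$ and $p\sigma^2\le1/(\kappa_0^2E)$. The second term in (6) does not decrease with $E$, however, so we need a different method to cover many domains.

## 5 A minimax-optimal learning method

The method estimates the $p-k$ directions to discard, and it changes Anchor PCA in two ways. It passes each local projector through spectral filters computed on independent data, which makes the bias geometrically small. It also treats separately the subspace on which $\hat Q$ is small. That subspace has dimension at most $2k$, and a trace argument there avoids losing a factor $\kappa$ in the required sample size.

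Fix once and for all a smooth function $\phi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Put $J=1+\lceil\log E\rceil$.

**Algorithm 1 (Filtered Anchor PCA).** The inputs are the data, $k$ and a margin $g>0$.

1. *Split.* Divide each sample into parts $0,\dots,J$ of sizes $n_0=n_1=\lfloor n/3\rfloor$ and $n_l=\lfloor n/(3J)\rfloor$ for $l\ge2$. Let $\hat\Sigma_{e,l}$ be their sample covariances. Compute $\hat Q_e$ and $\hat Q$ from part $0$ only.
2. *Filter.* With $f_e(t)=\phi\big((t-\mu_{k+1}(\hat\Sigma_{e,0}))/g\big)$, set
$$Y_e=f_e(\hat\Sigma_{e,1})\cdots f_e(\hat\Sigma_{e,J})\,\hat Q_e.$$
3. *Isolate the small eigenvalues.* Let $\mathcal U$ be the span of the eigenvectors of $\hat Q$ with eigenvalues at most $1/2$, and put $j=\max\{0,\dim\mathcal U-k\}$. Let $D_e$ project onto a $j$-dimensional subspace of $\mathcal U\cap\operatorname{Im}\hat Q_e$, chosen using part $0$ only. Such a subspace exists by counting dimensions.
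4. *Aggregate.* With $\bar D^{-1/2}$ the square root of the pseudoinverse of $\bar D$, set
$$B_1=\frac1E\sum_eY_e\Pi_{\mathcal U^\perp},\qquad B_2=\frac1E\sum_eY_eD_e\bar D^{-1/2}.$$
Return a bottom-$k$ eigenprojector $\tilde\Pi$ of $B_1B_1^\top+\kappa_0B_2B_2^\top$.

The algorithm runs in polynomial time and does not use $m$. Its guarantee needs no eigengap within the domains either. Let $P_e^+$ be the spectral projector of $\Sigma_e$ for $[\mu_{k+1}(\Sigma_e)+g,\infty)$, and define

$$\mathcal S_g=\bigcap_e\operatorname{Im}P_e^+.$$

These are the directions that are invariant with margin $g$. The space $\mathcal S_g$ does not depend on how ties are broken, and it equals $\mathcal S_\star$ on $\mathcal G(\Lambda,g)$.

**Theorem 5.1 (Optimal recovery without spectral gaps).** Let $x_e\sim N(0,\Sigma_e)$ for arbitrary covariances with $\|\Sigma_e\|\le\Lambda$, and let $0<g\le\Lambda$. If

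$$\sigma^2J^3(p+J)\le c,\tag{7}$$

then $\mathbb E\|(I-\tilde\Pi)\Pi_{\mathcal S_g}\|\le Cr$.

Since $r^2\le2p\sigma^2$, Theorems 4.2 and 5.1 together give the minimax rate.

**Corollary 5.2 (Minimax rate).** If $0<g\le\Lambda/2$ and (7) holds, then

$$\inf_{\hat\Pi}\ \sup_{\mathcal G(\Lambda,g)}\mathbb E\,\ell(\hat\Pi)\ \asymp\ \frac\Lambda g\sqrt{\frac{p+k\min\{k,E\}}{nE}},$$

up to absolute constants.

When $k\kappa_0\le p$, this is the rate of ordinary PCA with all $nE$ observations drawn from one distribution. When $p\asymp k$ and $E\le k$, it is the rate of a single domain, so the other domains give no worst-case gain in order.

## 6 Discussion and future work

A rank-$k$ embedding can retain the invariant subspace at a parametric rate even when that subspace cannot be estimated. Theorem 5.1 also addresses the sensitivity to near ties noted in [1, §7], since it retains every direction that is invariant with a margin.

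Our results have three limits. The minimax rate is determined only under (7), and we do not claim that the logarithmic factors there are necessary. The lower bound is a worst case over $m$, so smaller rates may hold for a prescribed $m$. Finally, Theorem 5.1 uses Gaussian symmetry and concentration, whereas Theorem 4.1 needs only sub-Gaussian tails.

## A Further related work

**Shared subspace estimation.** Averaged projectors underlie AJIVE [6], distributed PCA [8] and the Grassmannian barycenter method [7]. Shi and Al Kontar [5] study shared and domain-specific components under a misalignment condition. In an additive-noise matrix model, Yang and Ma [2] obtain a first-order rate whose analogue here is $\sigma\sqrt{(p+k/\gamma_m)/E}$. Li and Lyu [3] sharpen their second-order term and show that the bias of AJIVE can persist as the number of views grows. For two views of comparable shared and individual ranks, Song, Yang and Ma [4] prove matching bounds that also contain a term proportional to $1/\gamma_m$.

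The case $d=m$ of (5) has the same form as the bounds in [2, 3]. Our contribution concerns $d=k$, where the agreement gap disappears and the minimax rate is different.

**Techniques.** Measuring leakage onto well-separated eigenvectors is familiar from gap-free analyses of a single matrix [10]. The linearization of sample projectors, and Gaussian concentration after restriction to a good event, follow Koltchinskii and Lounici [9]. The reflection argument for the bias is due to Fan et al. [8]. Applying successive filters on fresh batches is in the spirit of the streaming power method [11].

## B Proofs

### B.1 Additional intermediate results

We use five standard facts.

**(F1) Sample covariances** [13, Thm. 6.5]. Under (4), with probability at least $1-2e^{-x}$,

$$\|\hat\Sigma_e-\Sigma_e\|\le C\Lambda\Big(\sqrt{\tfrac{p+x}n}+\tfrac{p+x}n\Big).$$

Hence $\mathbb E\|\hat\Sigma_e-\Sigma_e\|^2\le C\Lambda^2p/n$ when $p\le n$.

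**(F2) Bernstein's inequality** [12, Thm. 2.8.1]. If the $\xi_i$ are independent and centered with $\|\xi_i\|_{\psi_1}\le K_i$, then, with probability at least $1-2e^{-x}$,

$$\Big|\sum_i\xi_i\Big|\le C\Big(\sqrt{x\textstyle\sum_iK_i^2}+x\max_iK_i\Big).$$

**(F3) Nets.** Let $X$ be a random $i\times j$ matrix with $i+j\le2n$. Suppose that $\mathbb P\{|a^\top Xb|>w(\sqrt x+x/\sqrt n)\}\le2e^{-x}$ for all unit vectors $a,b$ and all $x>0$. Then $\mathbb E\|X\|^2\le Cw^2(i+j)$. This follows from a union bound over two $1/4$-nets [12, §4.4].

**(F4) Conditioned Gaussian concentration.** Let $Z$ be a standard Gaussian vector, and let $\Phi$ be $K$-Lipschitz on a set $\Omega$ with $\mathbb P(Z\in\Omega)\ge1/2$. Conditionally on $Z\in\Omega$, the variable $\Phi(Z)$ minus its conditional mean has $\psi_2$ norm at most $CK$. Indeed, extend $\Phi$ to a $K$-Lipschitz function and apply [13, Thm. 2.26]. Conditioning at most doubles tail probabilities, and recentering costs a constant factor.

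**(F5) Smooth matrix functions.** There is $C_\phi\ge1$ such that $\|\phi(A)-\phi(B)\|\le C_\phi\|A-B\|$ for symmetric $A,B$ of any dimension. Indeed, $\phi'(t)=\int\psi(\omega)e^{i\omega t}d\omega$ with $\psi$ integrable. Then $\phi(A)-\phi(B)=\int\psi(\omega)(i\omega)^{-1}(e^{i\omega A}-e^{i\omega B})\,d\omega$, and $\|e^{i\omega A}-e^{i\omega B}\|\le|\omega|\|A-B\|$.

The next lemma is the deterministic part of the analysis of Algorithm 1.

**Lemma B.1.** In Algorithm 1, $\dim\mathcal U\le2k$. If $\|Y_e-\hat Q_e\|\le\varepsilon:=1/20$ for every $e$, then $B=[B_1,\sqrt{\kappa_0}B_2]$ has at least $p-k$ singular values that are at least $1/6$.

*Proof.* The matrix $I-\hat Q\succeq0$ has trace $k$ and eigenvalues at least $1/2$ on $\mathcal U$. So $\dim\mathcal U\le2k$.

**Step 1: Perturbation of $B_2$.** Suppose $j\ge1$. We have $\bar D\preceq\hat Q$ and $\operatorname{Im}\bar D\subseteq\mathcal U$. Therefore

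$$\|\bar D\|\le\tfrac12,\qquad\operatorname{Tr}\bar D=j,\qquad\operatorname{rank}\bar D\le\min\{2k,Ej\}\le2j\kappa_0.$$

Since $\hat Q_eD_e=D_e$, we can write $B_2=\bar D^{1/2}+\Xi$, where

$$\Xi=\frac1E\sum_e\big[(Y_e-\hat Q_e)D_e\big]\big[D_e\bar D^{-1/2}\big].$$

The block row with blocks $E^{-1/2}(Y_e-\hat Q_e)D_e$ has operator norm at most $\varepsilon$ and Frobenius norm at most $\varepsilon\sqrt j$. The block column with blocks $E^{-1/2}D_e\bar D^{-1/2}$ is a contraction. Hence $\|\Xi\|\le\varepsilon$ and $\|\Xi\|_F\le\varepsilon\sqrt j$.

**Step 2: A trace argument.** Let $\Gamma=B_2^\top(\Pi_{\mathcal U}-\Pi_{\mathcal U^\perp})B_2$. By Step 1,

$$\operatorname{Tr}\Gamma\ge\big((1-\varepsilon)^2-\varepsilon^2\big)j=0.9j,\qquad\mu_1(\Gamma)\le(2^{-1/2}+\varepsilon)^2\le0.6,$$

and $\operatorname{rank}\Gamma\le2j\kappa_0$. Thus $0.9j\le0.6j+2j\kappa_0\max\{\mu_j(\Gamma),0\}$, which gives $\mu_j(\Gamma)\ge0.15/\kappa_0$.

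Let $\mathcal A$ be a top-$j$ eigenspace of $\Gamma$, and let $\mathcal A=\{0\}$ if $j=0$. For $b\in\mathcal A$, the vector $y=\sqrt{\kappa_0}B_2b$ satisfies

$$t^2:=\|\Pi_{\mathcal U}y\|^2\ge\|\Pi_{\mathcal U^\perp}y\|^2+0.15\|b\|^2.\tag{8}$$

**Step 3: Combine the two blocks.** For $a\in\mathcal U^\perp$ we have $\|B_1a-\hat Qa\|\le\varepsilon\|a\|$, where $\hat Qa\in\mathcal U^\perp$ and $\|\hat Qa\|\ge\|a\|/2$. Project $w=B_1a+y$ onto $\mathcal U$ and onto $\mathcal U^\perp$. By (8),

$$\|w\|\ge t-0.05\|a\|,\qquad\|w\|\ge0.45\|a\|-t.$$

It follows that $\|a\|\le5\|w\|$ and $t\le1.25\|w\|$. Using (8) again gives $\|a\|^2+\|b\|^2\le36\|w\|^2$. The pairs $(a,b)$ form a space of dimension $p-\dim\mathcal U+j\ge p-k$, so the min-max principle proves the lemma. ∎

### B.2 Proof of Theorem 3.1

**Step 1: Shift the target matrix.** Put $c_e=\mu_k(\Sigma_e)$ and

$$A=\frac1E\sum_eP_e(\Sigma_e-c_eI)P_e,\qquad N=\frac1E\sum_eQ_e\big((\rho+c_e)I-\Sigma_e\big)Q_e.$$

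Then $H:=A-N=M_\lambda-(\rho+\bar c)I$. For any $T>\rho+\Lambda$, (1) gives

$$0\preceq A\preceq L(I-\bar Q),\qquad(\rho+g)\bar Q\preceq N\preceq T\bar Q,\qquad H\succ-TI.$$

In particular $H\preceq LI-(\rho+g+L)\bar Q$, so $\mu_{d+1}(H)\le-a$.

**Step 2: A spectral inequality on $\mathcal S_\star$.** We have $A\preceq L(I-N/T)$. Substituting $N=A-H$ gives

$$0\preceq A\preceq D:=\frac L{T+L}(TI+H).$$

As $D\succ0$, this implies $AD^{-1}A\preceq A$. Let $s\in\mathcal S_\star$ be a unit vector. Then $Ns=0$, so $As=Hs$ and $s^\top(HD^{-1}H-H)s\le0$. Multiplying by $L$, we obtain

$$s^\top h(H)s\le0,\qquad\text{where}\quad h(x)=\frac{x(x-L)}{1+x/T}.$$

On $(-T,\infty)$ we have $h\ge-L^2/4$. On $(-T,-a]$ we have $h\ge a(a+L)/(1-a/T)$. With $u=\|(I-\Pi_d^\lambda)s\|^2$, this yields

$$u\,\frac{a(a+L)}{1-a/T}\le(1-u)\frac{L^2}4.$$

Maximizing over $s$ and letting $T\downarrow\rho+\Lambda$ proves (i).

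Dropping the last factor in (2) gives $\ell\le L/(2a+L)$. With $d=k$ and $\gamma=1/\kappa$, this is the first bound in (ii). Keeping that factor and letting $\rho\to\infty$ gives (3).

**Step 3: Sharpness of the threshold.** Put $\gamma=1/\kappa$ and $\tau=\rho+g$. Take orthogonal subspaces $\mathcal S$ and $\mathcal Z$ of dimensions $k+1-\kappa$ and $\kappa$, and an orthonormal basis $z_1,\dots,z_\kappa$ of $\mathcal Z$. Divide the domains equally among $\kappa$ types. Type $i$ has

$$P_i=\Pi_{\mathcal S}+\Pi_{\mathcal Z}-z_iz_i^\top,\qquad\Sigma_i=gP_i+LA_i,$$

where $A_i\preceq P_i$ is a projector of rank $\kappa-1$. Then (1) holds, $\mathcal S_\star=\mathcal S$, and $M_\lambda=\tau\bar P+L\bar A$.

First choose $A_i=\Pi_{\mathcal Z}-z_iz_i^\top$. The eigenvalues of $M_\lambda$ are $\tau$ on $\mathcal S$, $(1-\gamma)(\tau+L)$ on $\mathcal Z$, and zero elsewhere. If $\tau\le(\kappa-1)L$, some top-$k$ eigenspace consists of $\mathcal Z$ and only $m-1$ directions of $\mathcal S$. Its leakage is $1$.

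**Step 4: Sharpness of the constant.** Fix a unit vector $s\in\mathcal S$, and put

$$z=\sqrt\gamma\sum_iz_i,\qquad w_i=\frac1{\sqrt2}\Big(s+\frac{P_iz}{\sqrt{1-\gamma}}\Big).$$

Now let $A_i$ be $w_iw_i^\top$ plus the projector onto $\mathcal Z\cap\{z,z_i\}^\perp$. The matrix $\bar A$ commutes with permutations of the $z_i$. It therefore preserves $\operatorname{span}(s,z)$ and is scalar on $\mathcal Z\cap z^\perp$. In the basis $(s,z)$, the matrix $M_\lambda$ has the block

$$\begin{pmatrix}\tau+L/2&\tfrac L2\sqrt{1-\gamma}\\ \tfrac L2\sqrt{1-\gamma}&(1-\gamma)(\tau+L/2)\end{pmatrix}.$$

Since $\operatorname{Tr}\bar A=\kappa-1$, the scalar equals $(\kappa-2+\gamma/2)/(\kappa-1)\ge(1-\gamma)/2$. For large $\tau$, the smaller eigenvalue of the block is thus positive and strictly below all other eigenvalues of $M_\lambda$ on $\mathcal S\oplus\mathcal Z$. Its eigenvector is the only direction of this $(k+1)$-dimensional space that is discarded. Hence $\ell(\Pi_k^\lambda)=\sin\theta$, where $\theta\in(0,\pi/4)$ and

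$$\tan2\theta=\frac{L\sqrt{\kappa(\kappa-1)}}{\tau+L/2}.$$

This gives equality in (3). ∎

### B.3 Proof of Theorem 4.1

We may assume $p\sigma^2\le1$, since (5) is otherwise trivial. Condition (4) implies $g\le\|\Sigma_e\|\le\Lambda$, so $p\le n$. Write $\gamma=\gamma_d$.

**Step 1: Linearize the local projectors.** Let $\Delta_e=\hat\Sigma_e-\Sigma_e$. The Davis–Kahan theorem gives $\delta_e:=\|\hat Q_e-Q_e\|\le2\|\Delta_e\|/g$. See [1, Appx. C.1] for $\|\Delta_e\|<g/2$; otherwise the bound is trivial. Define

$$\mathcal T_e(X)=\int_0^\infty e^{-u\Sigma_e}P_eXQ_ee^{u\Sigma_e}\,du,\qquad F_e=-\mathcal T_e(\Delta_e).$$

Then $\|\mathcal T_e(X)\|\le\|X\|/g$ and $\mathcal T_e(\Sigma_eX-X\Sigma_e)=P_eXQ_e$. Since $\hat Q_e$ commutes with $\hat\Sigma_e$,

$$P_e\hat Q_eQ_e=\mathcal T_e(\hat Q_e\Delta_e-\Delta_e\hat Q_e).$$

Replacing $\hat Q_e$ by $Q_e$ on the right gives $F_e$, with error at most $2\delta_e\|\Delta_e\|/g$. The diagonal blocks of $\hat Q_e-Q_e$ are $P_e\hat Q_eP_e$ and $-Q_e\hat P_eQ_e$, and both have norm at most $\delta_e^2$. So

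$$\|\hat Q_e-Q_e-F_e-F_e^\top\|\le8\|\Delta_e\|^2/g^2.$$

Put $F=E^{-1}\sum_eF_e$. By (F1),

$$\hat H:=\hat Q-\hat\Sigma/\rho=\bar Q+F+F^\top+R,\qquad\mathbb E\|R\|\le C(p\sigma^2+\Lambda/\rho).\tag{9}$$

The matrix $\hat\Pi_d^\lambda$ is a bottom-$d$ eigenprojector of $\hat H$. Also $F\Pi_\star=0$, because $F_e=F_eQ_e$.

**Step 2: Bound the noise relative to $\bar Q$.** Put

$$D=\bar Q+\gamma I,\qquad\alpha=\|\Pi_\star FD^{-1}\|,\qquad\beta=\|FD^{-1/2}\|.$$

For a unit vector $a$ and any $v$, the variable $a^\top\mathcal T_e(x_ex_e^\top)v$ is centered, since $\mathcal T_e(\Sigma_e)=0$. It is an integral of products of two sub-Gaussian variables, so its $\psi_1$ norm is at most $C\Lambda\int_0^\infty e^{-ug}du\,\|Q_ev\|=C(\Lambda/g)\|Q_ev\|$. By (F2), with probability at least $1-2e^{-x}$,

$$|a^\top Fv|\le C\sigma\sqrt{v^\top\bar Qv/E}\;\big(\sqrt x+x/\sqrt n\big).$$

Taking $v=D^{-1/2}b$ for unit vectors $b$ and applying (F3) gives $\mathbb E\beta^2\le C\sigma^2p/E$.

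For $\alpha$, take $a\in\mathcal S_\star$ and $v=D^{-1}b$, and split $\mathbb R^p$ into two spectral subspaces of $\bar Q$. On the subspace with eigenvalues above $1/2$, we have $v^\top\bar Qv\le2$. Its complement has dimension at most $2k$, because $\operatorname{Tr}\bar P=k$, and there $v^\top\bar Qv\le1/\gamma$. Applying (F3) to each part gives

$$\mathbb E\alpha\le C\sigma\sqrt{(p+k/\gamma)/E}.$$

**Step 3: A deterministic leakage bound.** We claim that

$$\ell(\hat\Pi_d^\lambda)\le8\alpha+(32\beta^2+4\|R\|)/\gamma.\tag{10}$$

We may assume $8\beta^2+\|R\|\le\gamma/4$, since otherwise the right side exceeds $1$. For every vector $x$,

$$2|x^\top Fx|\le2\beta\|x\|\|D^{1/2}x\|\le\tfrac18x^\top Dx+8\beta^2\|x\|^2.$$

Hence $\hat H\succeq\frac78\bar Q-\frac38\gamma I$, and the $(d+1)$st smallest eigenvalue of $\hat H$ is at least $\gamma/2$.

Let the columns of $V$ be an orthonormal eigenbasis for the eigenvalues of $\hat H$ that are at least $\gamma/4$. Then $\ell(\hat\Pi_d^\lambda)\le\|\Pi_\star V\|$. Dividing each column by its eigenvalue gives a matrix $T$ with $\hat HT=V$ and $\|T\|\le4/\gamma$. By (9),

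$$DT=W-FT-F^\top T,\qquad\text{where }W=V+\gamma T-RT\text{ and }\|W\|\le6.$$

Multiplying by $FD^{-1}$ gives

$$FT=FD^{-1}(W-FT)-FD^{-1}F^\top T.\tag{11}$$

Here $\|FD^{-1}\|\le\beta/\sqrt\gamma\le1/5$ and $\|FD^{-1}F^\top T\|\le4\beta^2/\gamma\le1/8$. So (11) implies $\|FT\|\le2$. Multiplying (11) by $\Pi_\star$ then gives $\|\Pi_\star FT\|\le8\alpha+4\beta^2/\gamma$. Finally $\Pi_\star\bar Q=\Pi_\star F^\top=0$, so $\Pi_\star V=\Pi_\star FT+\Pi_\star RT$. This proves (10).

**Step 4: Conclusion.** Taking expectations in (10) proves (5), and Lemma 2.2 gives (6).

For the block-stabilized estimator, take $d=k$ and $\rho=\infty$. Under the assumption made in Step 3, it discards only vectors spanned by eigenvectors of $\hat Q$ whose eigenvalues are at least $\gamma_k/2$ minus the tolerance. These vectors lie in $\operatorname{Im}V$, so (10) still holds. That estimator uses centered sample covariances, which differ from $\hat\Sigma_e$ by at most $C\Lambda p/n$ in root-mean-square operator norm. This adds at most $Cp\sigma^2$ to $\mathbb E\|R\|$. ∎

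### B.4 Proof of Theorem 4.2

**Step 1: The term $p-k$.** Put $q=p-k$ and $h=\frac14\min\{1,\sigma\sqrt{q/E}\}$. Decompose $\mathbb R^p$ orthogonally into the image of a rank-$(k-1)$ projector $P_0$, the span of a unit vector $z$, and $\mathbb R^q$. For $x\in\{\pm h/\sqrt q\}^q$, put

$$b_x=\frac{z+x}{\sqrt{1+h^2}},\qquad P_x=P_0+b_xb_x^\top,\qquad\Sigma_e=(\Lambda-g)I+gP_x\quad\text{for all }e.$$

Then $\ell(\hat\Pi)=\|\hat\Pi-P_x\|$, and $\frac12\|x-x'\|\le\|P_x-P_{x'}\|\le\|x-x'\|$. If $x$ and $x'$ differ in one coordinate, the Kullback–Leibler divergence between the two data laws is

$$\frac{nEg^2}{2\Lambda(\Lambda-g)}\|P_x-P_{x'}\|^2\le\frac{4Eh^2}{q\sigma^2}\le\frac14.$$

Draw $x$ uniformly, and let $\hat x$ minimize $\|\hat\Pi-P_{\hat x}\|$ over the cube. By Pinsker's inequality, each coordinate of $\hat x$ is wrong with probability at least $1/4$. So $\mathbb E\|\hat x-x\|^2\ge h^2$. Since $\|\hat x-x\|\le\min\{2h,4\ell(\hat\Pi)\}$, we get $\mathbb E\,\ell(\hat\Pi)\ge h/8$.

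If $k<512$, then $p+k\kappa_0\le Cq$ and the proof is complete. In general $p+k\kappa_0\le q+2k\kappa_0$. It remains to prove the lower bound $c\min\{1,\sigma\sqrt{k\kappa_0/E}\}$ for $k\ge512$.

**Step 2: A prior for the term $k\kappa_0$.** Put $j=\min\{E,\lceil k/2\rceil\}$ and $m=k+1-j$. Then $m\ge\max\{j,256\}$ and $jm\ge k\kappa_0/4$. Write $\mathbb R^p=\mathbb R^m\oplus\mathbb R^j\oplus\mathbb R^{q-1}$. Let $z_1,\dots,z_j$ be the standard basis of the middle summand, and let $Q_0$ project onto the last.

Draw $x_1,\dots,x_j$ independently and uniformly from $\{\pm h/\sqrt m\}^m$, where now

$$h=\min\Big\{h_0,\ \frac\sigma{16}\sqrt{jm/E}\Big\}.$$

Let $X$ be the matrix with columns $x_i$. Since $j\le m$, we have $\mathbb E\|X\|\le Ch$ by [12, Thm. 4.4.5]. Choose the absolute constant $h_0\le1/2$ so that $\mathbb P(\|X\|>1/2)\le1/64$.

Divide the domains into $j$ nonempty groups of size at most $2E/j$. Group $i$ has covariance

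$$\Sigma^{(i)}=\Lambda I-g(b_ib_i^\top+Q_0),\qquad b_i=\frac{x_i+z_i}{\sqrt{1+h^2}}.$$

This model belongs to $\mathcal G(\Lambda,g)$, and $\mathcal S_\star=\{(a,-X^\top a,0):a\in\mathbb R^m\}$.

Because $m+j=k+1$, the kernel of $\hat\Pi$ contains a unit vector $v=(v_1,v_2,0)$, which we choose as a function of the data. Then

$$\ell(\hat\Pi)\ge\|\Pi_\star v\|\ge\frac{\|v_1-Xv_2\|}{\sqrt{1+\|X\|^2}}.\tag{12}$$

Since $v_2$ depends on the data, we must show that all columns of $X$ remain uncertain at once.

**Step 3: No column is learned.** Given the data, draw $X'$ from the posterior, independently of $X$. The posterior is a product over columns, and column $i$ depends only on the data of group $i$. We claim that

$$\mathbb P(\|x_i-x_i'\|\le h)\le e^{-m/32}.\tag{13}$$

Consider a reference experiment in which group $i$ has covariance $\Sigma^0=\Lambda I-g(z_iz_i^\top+Q_0)$, independently of $x_i$. Let $x_i'$ be generated from the data by the same kernel as before. The event in (13) says that $x_i$ and $x_i'$ differ in at most $m/4$ coordinates. By Hoeffding's inequality, its reference probability is at most $e^{-m/8}$.

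Put $K=(\Sigma^0)^{-1/2}(\Sigma^{(i)}-\Sigma^0)(\Sigma^0)^{-1/2}$. Then $\|K\|\le1/2$ and $\|K\|_F^2\le8g^2h^2/\Lambda^2$. The group has $N\le2nE/j$ observations. For each value of $x_i$, the likelihood ratio has reference second moment

$$\det(I-K^2)^{-N/2}\le\exp(N\|K\|_F^2)\le\exp\Big(\frac{16Eh^2}{j\sigma^2}\Big)\le e^{m/16}.$$

The Cauchy–Schwarz inequality now gives (13). As $je^{-m/32}\le me^{-m/32}\le1/2$, we have $\min_i\|x_i-x_i'\|\ge h$ with probability at least $1/2$.

**Step 4: Conclusion.** Given the data, the differences $x_i-x_i'$ are independent and symmetric. Condition also on these differences up to sign. Then $(X-X')v_2$ is a Rademacher sum of fixed vectors. Its squared norm $Z$ satisfies, conditionally,

$$\mathbb EZ=\sum_iv_{2,i}^2\|x_i-x_i'\|^2,\qquad\mathbb EZ^2\le3(\mathbb EZ)^2.$$

By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/4$ with conditional probability at least $3/16$. With Step 3, this gives

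$$\mathbb P\big(\|(X-X')v_2\|\ge h\|v_2\|/2\big)\ge3/32.$$

The pairs $(X,v)$ and $(X',v)$ have the same law. By the triangle inequality, $\|v_1-Xv_2\|\ge h\|v_2\|/4$ with probability at least $3/64$. With probability at least $1/32$, we also have $\|X\|\le1/2$.

On this event $\|v_1-Xv_2\|\ge h/8$. This is immediate if $\|v_2\|\ge1/2$, and otherwise $\|v_1-Xv_2\|\ge\sqrt3/2-1/4$. Now (12) gives $\mathbb E\,\ell(\hat\Pi)\ge ch$. ∎

### B.5 Proof of Theorem 5.1

Write $G_{e,l}=f_e(\hat\Sigma_{e,l})$, so that $\|G_{e,l}\|\le1$. Since $\sigma^2\ge1/n$, condition (7) gives $n_l\ge n/(6J)\ge p$ for all $l$, and $n_1\ge n/6$.

**Step 1: The good event.** Let $\Omega$ be the event that

$$\|\hat\Sigma_{e,l}-\Sigma_e\|\le\frac g{40C_\phi J}\qquad\text{for all }e\text{ and }0\le l\le J.\tag{14}$$

Apply (F1) with $x=c_1/(J^3\sigma^2)$, for a small absolute constant $c_1$. If the constant in (7) is at most $c_1/8$, then $x\ge8(p+J)$. Each inequality in (14) then fails with probability at most $2e^{-x}$. Using $E\le e^J$,

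$$\mathbb P(\Omega^c)\le2E(J+1)e^{-4J}x^{-1/2}\le C\sigma/\sqrt E\le Cr.$$

For a fixed domain, all its inequalities in (14) hold with probability at least $1/2$.

On $\Omega$, fact (F5) gives $\|G_{e,l}-G_{e,0}\|\le1/(20J)$. By the definition of $f_e$, we have $G_{e,0}\hat Q_e=\hat Q_e$. Therefore

$$Y_e-\hat Q_e=\sum_{l=1}^JG_{e,1}\cdots G_{e,l-1}(G_{e,l}-G_{e,0})\hat Q_e$$

has norm at most $1/20$. Lemma B.1 gives $I-\tilde\Pi\preceq36BB^\top$, and so

$$\|(I-\tilde\Pi)\Pi_{\mathcal S_g}\|\le6\|\Pi_{\mathcal S_g}B_1\|+6\sqrt{\kappa_0}\,\|\Pi_{\mathcal S_g}B_2\|\quad\text{on }\Omega.\tag{15}$$

By Weyl's inequality, on $\Omega$ we also have $f_e(\Sigma_e)P_e^+=0$. Hence (F5) gives

$$\|P_e^+G_{e,l}\|\le C_\phi\|\hat\Sigma_{e,l}-\Sigma_e\|/g\le1/(40J).\tag{16}$$

From now on, condition on $\Omega$ and on part $0$ of every sample, and write $\mathbb E'$ for the conditional expectation. The objects $f_e$, $\hat Q_e$, $\mathcal U$ and $D_e$ are then fixed. The remaining parts stay independent, because $\Omega$ is a product event.

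**Step 2: The bias.** The reflection $I-2P_e^+$ commutes with $\Sigma_e$. Applying it to the observations of one part preserves both their law and condition (14). So $\mathbb E'G_{e,l}$ commutes with $P_e^+$. By independence,

$$P_e^+\,\mathbb E'Y_e=(P_e^+\mathbb E'G_{e,1})\cdots(P_e^+\mathbb E'G_{e,J})\,\hat Q_e.$$

By (16) and (F1), the first factor has norm at most $C\sigma\sqrt p$. Each of the next $J-1$ factors has norm at most $1/40$. Hence

$$\|\Pi_{\mathcal S_g}\mathbb E'Y_e\|\le C\sigma\sqrt p\;40^{-(J-1)}\le C\sigma\sqrt p/E.\tag{17}$$

**Step 3: The fluctuations.** Fix $e$ and write $\hat\Sigma_{e,l}=\Sigma_e^{1/2}Z_lZ_l^\top\Sigma_e^{1/2}/n_l$ with standard Gaussian matrices $Z_l$. Under (14), $\|\Sigma_e^{1/2}Z_l\|\le\sqrt{2\Lambda n_l}$. For two data sets satisfying (14), fact (F5) therefore gives

$$\|G_{e,l}-G_{e,l}'\|\le C\sigma\sqrt{n/n_l}\,\|Z_l-Z_l'\|_F.$$

Let $s\in\mathcal S_g$ be a unit vector and let $v$ be fixed. Expand $s^\top(Y_e-Y_e')v$ by changing one factor at a time. Every term with $l\ge2$ begins with $s^\top G_{e,1}$, which has norm at most $1/J$ by (16). Thus

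$$|s^\top(Y_e-Y_e')v|\le C\sigma\|v\|\Big(\|Z_1-Z_1'\|_F+J^{-1/2}\sum_{l\ge2}\|Z_l-Z_l'\|_F\Big).$$

By Cauchy–Schwarz, $s^\top Y_ev$ is a $C\sigma\|v\|$-Lipschitz function of $(Z_1,\dots,Z_J)$ on the set where (14) holds. By (F4), under the conditional law,

$$\|s^\top(Y_e-\mathbb E'Y_e)v\|_{\psi_2}\le C\sigma\|v\|.\tag{18}$$

**Step 4: Average over domains.** Each of $B_1$ and $B_2$ has the form $E^{-1}\sum_eY_eK_e$, with fixed matrices satisfying $E^{-1}\sum_eK_e^\top K_e\preceq I$. By (17) and Cauchy–Schwarz,

$$\|\Pi_{\mathcal S_g}\mathbb E'B_i\|\le C\sigma\sqrt p/E,\qquad i=1,2.$$

By (18) and independence across domains, $s^\top(B_i-\mathbb E'B_i)b$ has $\psi_2$ norm at most $C\sigma/\sqrt E$ for all unit vectors $s\in\mathcal S_g$ and $b\in\mathbb R^p$.

We have $\dim\mathcal S_g\le k$. Moreover $B_2=B_2\Pi_{\mathcal U}$ and $\dim\mathcal U\le2k$. So (F3) gives

$$\mathbb E'\|\Pi_{\mathcal S_g}B_1\|\le C\sigma\sqrt{\frac pE},\qquad\mathbb E'\|\Pi_{\mathcal S_g}B_2\|\le C\sigma\Big(\sqrt{\frac kE}+\frac{\sqrt p}E\Big).$$

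Insert these bounds in (15) and use $\kappa_0\le E$. The conditional expected loss is at most $Cr$. The loss never exceeds $1$ and $\mathbb P(\Omega^c)\le Cr$, which completes the proof. ∎
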